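\documentclass[a4paper]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1 \rangle}
\newcommand{\one}{\mathbf{1}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}

\title{Fair Block-Hash Randomness without Deposits:\\
Betting Equilibria with a Disinterested Majority}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kraft proposed to protect block-hash randomness by letting users bet against the miner. In his single-miner model, this needs a deposit that grows linearly with the miner's stake in the outcome. We ask what the bets do to the miners who have \emph{no} stake, and find that these miners start to discard blocks in a way that cancels the attack. We work in a mining race without forks or side payments, with a proportional house edge $\epsilon$ and with users who take the distribution of outcomes as given and can afford any profitable bet. If miners with neither stakes nor bets hold at least half of the hash power, then in every equilibrium the probability of every event, given public information, is correct up to a factor $1+\epsilon$. This needs no deposit, and the attacker's stake and bets are arbitrary. The threshold of one half is sharp: Above it, for a single event, $\epsilon=0$ and an attacker who does not bet, we determine the critical deposit exactly, and it is linear in the stake. With any positive deposit and house edge and a strict majority, fairness persists in pure equilibria when sufficiently small miners may bet as well and the attacker's bets are bounded.
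\end{abstract}

\section{Introduction}

Every block of a proof-of-work chain like Bitcoin \cite{bitcoin} comes with a hash that nobody could predict and everybody can check. This makes block hashes a convenient source of randomness for lotteries and for games with an open set of players. The weakness of this source is that a miner sees his hash first and can throw the block away. Doing so costs him one block reward, which does not deter him if enough money depends on the outcome.

Kraft \cite{kraft} suggested an economic remedy: Users may bet on the outcome of a future block, and whoever mines that block has to take the other side. He showed that a single miner then keeps the bias below the house edge in every Nash equilibrium, provided that the bets can be comparable to his stake. The miner must be able to pay these bets, and so he has to lock up a deposit of the order of the largest stake he might have. On an open platform this number is not even known.

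A bet on the next block, however, is a bet against \emph{all} miners, and most of them may not care about the game at all. In this paper, we ask how these disinterested miners react, and how large the deposit has to be once their reaction is taken into account. The question does not arise in \cite{kraft}, where all miners are merged into one.

It turns out that they can do all of the enforcement. Suppose that an attacker makes an event $D$ too likely. Users then bet on $D$, so that blocks in $D$ lose their value to whoever publishes them. An attacker with a huge stake ignores this. A disinterested miner does not, and discards such a block at the latest when its reward is used up. The bets therefore only have to outweigh the block reward, and they can be paid out of that reward itself.

After some background in Section~\ref{sec:background} and a review of earlier work in Section~\ref{sec:earlier}, we describe the scheme and our assumptions in Section~\ref{sec:scheme}. The most important of them are that there are no forks or side payments, and that users take every bet that is profitable under the equilibrium distribution. The analysis follows in Section~\ref{sec:analysis}. Its main result is Theorem~\ref{thm:main}: If disinterested miners hold at least half of the hash power, all equilibria are fair up to the house edge, for all events at once and without any deposit. Theorem~\ref{thm:majority} shows that the situation changes abruptly at one half. For a fair coin, a large stake and no house edge, the required deposit jumps from zero to about a third of the stake, and then rises to Kraft's value. Theorems~\ref{thm:open} and~\ref{thm:secret} deal with miners who bet themselves and with attackers whose aims are secret.

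\section{Blockchain Background}
\label{sec:background}

We need only two facts about proof-of-work mining. First, it is a memoryless race. Each valid block is found by a given miner with probability equal to his share of the hash power. If the finder discards it, the race for the same position in the chain goes on as if nothing had happened. Second, the hash of a valid block yields a fresh random \emph{outcome}, by which we mean the list of all random decisions that games derive from the block.

The miner who publishes a block receives a \emph{block reward}. The rules of the chain can make this payment depend on the outcome, for instance by settling bets out of it. If the miner is to lose more than the reward, then he must have posted a \emph{deposit} beforehand.

\section{Randomness under High Stakes}
\label{sec:earlier}

\subsection{Plain Block Hashes}

Bonneau, Clark and Goldfeder \cite{bcg} bound the cost of manipulating a Bitcoin-based beacon in terms of the block reward, and Pierrot and Wesolowski \cite{pw} analyse attacks with limited hash power and money. Bentov, Gabizon and Zuckerman \cite{bgz} extract an almost fair bit from many blocks if the attacker's budget is bounded. They also prove that without such a bound, an attacker with share $\alpha$ can bias any bit extracted from a fixed number of blocks by at least $\alpha/12$, even without forks.

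Our attacker has an unbounded budget, and we use a single block. There is no conflict with \cite{bgz}, because the other miners there publish every block. In our equilibria, their behaviour is adapted to the attack that the public expects.

\subsection{Deposits and Penalties}

The penalty-based defences known to us are sized according to what a cheater can gain. This is true of Kraft's condition on the maximum bet (Theorem~15 of \cite{kraft}). The escrow protocol of Yakira et al.\ \cite{evr} resists side contracts, and secures illicit profits of up to a third of the total deposit. For Ethereum's RANDAO, Alpturer, Hope and Weinberg \cite{ahw} have recently computed, for each of several reward models, slashing penalties that make honesty nearly optimal.

Cryptography can avoid collateral at a different price. The lotteries of Miller and Bentov \cite{mb} need a fixed set of players who interact, and verifiable delay functions \cite{vdf} need a bound on the speed of the attacker's hardware. We use only block hashes and payments.

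\subsection{Markets that Influence their Outcome}

It is well known that a prediction market gives its participants a reason to influence the event being predicted \cite{os,cd}. Kraft also observes that very large bets on $D$ would make his miner force the complement of $D$, and he proves that this never happens in equilibrium (Proposition~8 and Lemma~10 of \cite{kraft}). With several miners it does happen, and our results rest on it. We are not aware of earlier work that uses this effect to remove the dependence on the stake.

\section{Betting out of the Block Reward}
\label{sec:scheme}

We change Kraft's scheme in two ways. All bets on a block are \emph{netted}, and a new bet is accepted if the publisher can still pay in every outcome. He pays from the lost wagers, the block reward and a deposit $\delta\ge0$, where $\delta=0$ is the case of main interest. Furthermore, the house edge is \emph{proportional}: A wager of $1$ on an event of probability $p$ wins $(1-p)/((1+\epsilon)p)$, instead of $(1-p)/(p+\epsilon)$ as in \cite{kraft}. Proposition~\ref{prop:corner} shows why this matters. There are three roles:

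\begin{description}
\item[The attacker] stands for all miners who care about the outcome. They need not cooperate, and for the main result they need not be rational. They may also place bets, including losing bets meant to mislead the others.
\item[Neutral miners] have no stake in any game and maximise their own profit. We do not assume that they are honest. They hold no bets, except in Subsection~\ref{sub:open}.
\item[Users] do not mine, and bet whenever this is profitable in expectation.
\end{description}

\subsection{Assumptions}
\label{sub:assumptions}

As in \cite{kraft} and in the forkless model of \cite{bgz}, a block is either published at once or discarded for good, and each position in the chain is a game of its own. Bets cannot be censored. There are no side payments, so a miner who takes a bribe counts as part of the attacker. This is a real restriction, since bribing small miners can be cheap \cite{newman}.

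As in Kraft's Nash equilibrium, users evaluate a bet under the equilibrium distribution of outcomes, and do not anticipate that the bet will change it. They have enough money to offset whatever the attacker wagers. Finally, all probabilities are conditional on public information. If the attacker has secrets, he appears to the others as playing a mixed strategy. Subsection~\ref{sub:secret} bounds what such secrets are worth.

\section{Game-Theoretic Analysis}
\label{sec:analysis}

\subsection{The Mining Race}

Let $\Omega$ be the finite set of outcomes and $P$ their fair distribution, with $P(x)>0$ for all $x$. For $f\colon\Omega\to\R$ we write $\av f=\sum_xP(x)f(x)$ and $f^\pm=\max(\pm f,0)$. Inequalities between functions are meant pointwise.

The miners $0,1,\dots,n$, where $n\ge1$, have hash shares $\alpha_i>0$ that add up to one. Miner $0$ is the attacker, and $\alpha=\alpha_0$. The block reward is $R_0$. The work needed to find one block costs $c$, of which miner $i$ bears $\alpha_ic$. We assume $0<c<R_0$, so that ordinary mining is profitable.

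A pure strategy of miner $i$ is a function $a_i\colon\Omega\to[0,1]$, the probability that he publishes a block with a given outcome. We set
\begin{equation*}
z=\sum_{i=0}^n\alpha_ia_i,\qquad Z=\av z.
\end{equation*}
If $Z>0$, the race ends after $1/Z$ blocks on average. It is won by miner $i$ with outcome $x$ with probability $\alpha_ia_i(x)P(x)/Z$.

Mixed strategies are independent random choices of the functions $a_i$, made before the race. With $E$ denoting the expectation over these choices, the published outcome has the distribution $Q(x)=q(x)P(x)$, and $\tau$ blocks are found on average, where
\begin{equation}
\label{eq:q}
q(x)=E\left(\frac{z(x)}Z\right),\qquad \tau=E\left(\frac1Z\right).
\end{equation}
The expectation of $f$ under $Q$ is thus $\av{qf}$, and perfect fairness means $q=1$.

\subsection{The Game with Many Miners}

A bet is described by the bettor's net gain $f\colon\Omega\to\R$. For a house edge $\epsilon\ge0$, the bets on offer are
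\begin{equation*}
K=\{f \mid (1+\epsilon)\av{f^+}\le\av{f^-}\}=\{f \mid \av f+\epsilon\av{f^+}\le0\}.
\end{equation*}
This is a bound on the gain-loss ratio of Bernardo and Ledoit \cite{bl}. It allows bets on events at the odds given above, and also bets that are void in some outcomes. The second form shows that $K$ is a convex cone. Hence the sum $F$ of all bets, which we call the \emph{book}, is again in $K$. The publisher of the block receives
\begin{equation*}
r=R_0-F,\qquad\text{where}\quad\av r\ge R_0.
\end{equation*}
The book is \emph{solvent} if $r\ge-\delta$, and an outcome $x$ is \emph{exhausted} if $r(x)=-\delta$. For pure strategies, the mining profit of miner $i$ is
\begin{equation}
\label{eq:V}
V_i=\frac{\alpha_i(\av{a_ir}-c)}Z,
\end{equation}
with $V_i=-\infty$ if $Z=0$. Since $\alpha_i\av{a_i}\le Z$, $\max r>0$ and $c>0$, we always have $V_i<\max r$.

\begin{definition}
\label{def:eq}
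A solvent book $F$ and mixed strategies of the miners form an \emph{equilibrium} if
\begin{enumerate}
\item[(E1)] the strategy of each neutral miner $i\ge1$ maximises $E(V_i)$, and
\item[(E2)] there is no $f\in K$ such that $F+f$ is solvent and $\av{qf}>0$.
\end{enumerate}
They form a \emph{Nash equilibrium} for the stake $g\colon\Omega\to\R$ if (E1) holds, the attacker's strategy maximises $E(V_0)+\av{qg}$, and $F$ maximises $\av{qF}$ among all solvent books.
\end{definition}

The second notion is the direct analogue of Kraft's: All bets are placed by one user, and the attacker is rational. Every Nash equilibrium is an equilibrium, because $K$ is closed under addition. The first notion is much wider. It says nothing about the attacker's strategy, nor about who has placed the bets in the book and why.

\subsection{Strategy for the Users}

Users can correct an outcome that is too likely only until it is exhausted. The following is the duality of \cite{bl}, restricted to the other outcomes:

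\begin{lemma}
\label{lem:user}
If (E2) holds and $x$ is not exhausted, then $q(x)\le(1+\epsilon)\min q$.

\begin{proof}
For $y\ne x$, the bet $f=\one_x/P(x)-(1+\epsilon)\one_y/P(y)$ is in $K$. Its only positive value is at $x$, so $F+tf$ is solvent for small $t>0$. Thus (E2) gives $0\ge\av{qf}=q(x)-(1+\epsilon)q(y)$. For $y=x$, the inequality $q(x)\le(1+\epsilon)q(y)$ is trivial.
\end{proof}
\end{lemma}

We will also use that any $f\in K$ can be \emph{tightened} by scaling down $f^-$ until $\av{f^-}=(1+\epsilon)\av{f^+}$. The result is in $K$, is at least $f$, and has the same positive part.

\subsection{Strategy for the Neutral Miners}

Fix pure strategies for all miners except $i$. Every payoff of miner $i$ in this paper has the form $W=(\alpha_i\av{a_iu}+\text{const})/Z$, where $u(x)$ is what he gets for publishing $x$ himself. Suppose that he switches from $a_i$ to $a_i'$, and that $Z,Z'>0$. Then $Z'W'-ZW=\alpha_i\av{(a_i'-a_i)u}$ and $Z'-Z=\alpha_i\av{a_i'-a_i}$, so that
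\begin{equation}
\label{eq:switch}
Z'(W'-W)=\alpha_i\av{(a_i'-a_i)(u-W)}.
\end{equation}
Hence $a_i$ is optimal if and only if $a_i(x)=1$ where $u(x)>W$ and $a_i(x)=0$ where $u(x)<W$. This is the reservation rule familiar from search theory \cite{mccall}. The threshold $W$ depends on the other miners, but two decisions do not:

\begin{lemma}
\label{lem:miner}
Let $\av r\ge R_0$, and let the other miners use arbitrary mixed strategies. Then every optimal strategy of a neutral miner $i$ almost surely has $a_i(x)=0$ if $r(x)\le0$, and $a_i(x)=1$ if $r(x)=\max r$.

\begin{proof}
Almost every realisation of an optimal mixed strategy is optimal, so let $a_i$ be pure. Publishing everything earns at least $\alpha_i(R_0-c)>0$. Therefore the numerator in \eqref{eq:V}, which does not depend on the other miners, is positive for $a_i$. It follows that $0<V_i<\max r$ for every realisation of their strategies.

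Now apply \eqref{eq:switch} with $u=r$. Lowering $a_i(x)$ where $r(x)\le0$, or raising it where $r(x)=\max r$, keeps the numerator and hence $Z$ positive. It strictly increases $V_i$ in every realisation. So neither change can be possible.
\end{proof}
\end{lemma}

The case $r(x)=0$ is the reason why no deposit is needed. A miner strictly prefers to discard a block that pays nothing, because this keeps alive a race in which he expects a profit.

\subsection{Equilibria with a Neutral Majority}

We first make sure that equilibria exist. Two classical facts will be used. A game with finitely many players, compact metric strategy sets and continuous payoffs has a Nash equilibrium in mixed strategies \cite{glicksberg}. It has one in pure strategies if, in addition, the strategy sets are convex subsets of Euclidean spaces and each payoff is quasi-concave in the player's own strategy \cite{debreu}.

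\begin{proposition}
\label{prop:exist}
Fix any mixed strategy of the attacker and any bet $f_0\in K$ of his that is solvent by itself. Then there is an equilibrium with this strategy and a book $f_0+f$, where $f\in K$ is an optimal bet for the users. Moreover, a Nash equilibrium exists for every stake $g$.

\begin{proof}
Let $b=R_0+\delta-f_0\ge0$. Let one user maximise $\av{qf}$ over the compact convex set of all $f\in K$ with $f\le b$ and $\av{f^-}\le(1+\epsilon)\av b$. Restrict the neutral miners to strategies with $\sum_xa_i(x)\ge1$. Then $Z$ is bounded away from zero and all payoffs are continuous, so this game has a mixed Nash equilibrium. All payoffs are affine in $f$, and so the user's strategy can be replaced by its mean.

The restrictions exclude no profitable deviation. Any $f\in K$ with $f\le b$ can be tightened to a bet in the user's set. A mining strategy with a non-positive numerator in \eqref{eq:V} is worse than publishing everything. Any other is weakly improved by setting $a_i(x)=1$ at a maximum of $r$, as in Lemma~\ref{lem:miner}, and it then satisfies the restriction. Thus (E1) and (E2) hold. For the last claim, take $f_0=0$ and include the attacker as a player.
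\end{proof}
\end{proposition}

The two lemmas now complement each other. Users control the outcomes that are not exhausted, and neutral miners control those that are.

\begin{theorem}
\label{thm:main}
Let $\delta\ge0$ and $\epsilon\ge0$. In every equilibrium,
\begin{equation*}
\max q\le(1+\epsilon)\max\left(1,\frac\alpha{1-\alpha}\right)\min q
\qquad\text{and}\qquad
\tau\le\frac{1+\epsilon}{1-\alpha}.
\end{equation*}
In particular, if $\alpha\le1/2$, then every event $D$ with $P(D)=p$ satisfies
\begin{equation}
\label{eq:fair}
\frac p{1+\epsilon}\le Q(D)\le(1+\epsilon)p
\qquad\text{and}\qquad
|Q(D)-p|\le\epsilon\,p(1-p).
\end{equation}

\begin{proof}
Let $m=\min q$, and let $x^*$ be a maximum of $r$. By Lemma~\ref{lem:miner}, all neutral miners publish $x^*$. So $z(x^*)\ge1-\alpha$ almost surely, and $Z$ is bounded away from zero. Since $r(x^*)\ge R_0$, this outcome is not exhausted. Equation~\eqref{eq:q} and Lemma~\ref{lem:user} give
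\begin{equation}
\label{eq:anchor}
(1-\alpha)\tau\le q(x^*)\le(1+\epsilon)m.
\end{equation}
As $\av q=1$, we have $m\le1$, and the bound on $\tau$ follows.

If $x$ is not exhausted, then $q(x)\le(1+\epsilon)m$ by Lemma~\ref{lem:user}. If $x$ is exhausted, then $r(x)\le0$ and no neutral miner publishes it. In that case $z(x)\le\alpha$ almost surely, and \eqref{eq:anchor} yields
\begin{equation*}
q(x)\le\alpha\tau\le\frac\alpha{1-\alpha}(1+\epsilon)m.
\end{equation*}
This proves the bound on $\max q$.

For $\alpha\le1/2$, all values of $q$ lie in $[m,(1+\epsilon)m]$, and this interval contains $1$. This gives the first part of \eqref{eq:fair}. The second is trivial for $p\in\{0,1\}$, and otherwise follows from
\begin{equation*}
Q(D)-p=p(1-p)\left(\frac{Q(D)}p-\frac{1-Q(D)}{1-p}\right),
\end{equation*}
since both fractions are averages of $q$ and so differ by at most $\epsilon m\le\epsilon$.
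\end{proof}
\end{theorem}

Thus $Q=P$ exactly if $\epsilon=0$ and $\alpha\le1/2$. The bound on $\tau$ is optimal up to the factor $1+\epsilon$, as the attacker can cause $\tau\ge1/(1-\alpha)$ just by publishing nothing.

As an example, take a fair coin, $\epsilon=\delta=0$ and an attacker with $\alpha=1/3$ who publishes only heads. Without bets, heads has probability $3/5$. With bets and $n$ equal neutral miners, there is an equilibrium in which a block pays $(R_0-c)/(n+1/4)$ for heads, and $2R_0$ minus this amount for tails. The neutral miners are then indifferent about heads and discard half of these blocks. So $z=2/3$ on both sides of the coin. The attacker keeps cheating, but it has no effect on the distribution.

\subsection{Sharpness}

Let us now see what is needed if the attacker has the majority. We return to the setting of \cite{kraft} with a single event, so that $\Omega=\{w,\ell\}$ and $P(w)=p$. The attacker's stake is $g(w)=R_w$ and $g(\ell)=0$. Define
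\begin{equation}
\label{eq:delta}
s=\alpha p+(1-\alpha)(1-p),\qquad
\delta^*=\frac{\alpha(1-p)(pR_w-c)-sR_0}{p(1-p+\alpha p)}.
\end{equation}

\begin{theorem}
\label{thm:majority}
In this setting, let $\epsilon=0$ and $\alpha>1/2$, and let $R_w$ be so large that $\delta^*>0$. If $0\le\delta<\delta^*$, then every Nash equilibrium has $Q(w)=\alpha p/s>p$. If $\delta>\delta^*$, then every Nash equilibrium has $Q(w)=p$.

\begin{proof}
In a Nash equilibrium $\av F=0$. Otherwise the user could gain by raising $F$ at a maximum of $r$, which is not exhausted and has $q>0$. We can therefore write
\begin{equation*}
r(w)=-t,\qquad r(\ell)=\rho(t)=\frac{R_0+pt}{1-p},\qquad t\le\delta.
\end{equation*}
The user's payoff is $(Q(w)-p)(t+\rho(t))$. So she exhausts $w$ if $Q(w)>p$, and $\ell$ if $Q(w)<p$.

Let $h=\sum_{i\ge1}\alpha_ia_i$ be a realisation of the neutral miners' strategies. For the attacker, \eqref{eq:switch} holds with $u(w)=R_w-t$ and $u(\ell)=\rho(t)$. We say that he \emph{forces} $w$ if $a_0=\one_w$. This earns him
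\begin{equation*}
M=\frac{\alpha\bigl(p(R_w-t)-c\bigr)+p\,h(w)R_w}{\alpha p+p\,h(w)+(1-p)h(\ell)},
\end{equation*}
and by \eqref{eq:switch} it is his only optimal strategy if
\begin{equation}
\label{eq:force}
\rho(t)<M<R_w-t.
\end{equation}
For $t\ge0$, Lemma~\ref{lem:miner} gives $h(w)=0$ and $h(\ell)=1-\alpha$. Then $M$ equals
\begin{equation*}
v(t)=\frac{\alpha\bigl(p(R_w-t)-c\bigr)}s.
\end{equation*}
The function $v$ is strictly decreasing and $\rho$ is strictly increasing. Solving $v(t)=\rho(t)$ gives $t=\delta^*$.

First let $\delta<\delta^*$. If $t\ge0$, then $M=v(t)>\rho(t)>0$. This implies $R_w-t>0$, and hence $M<R_w-t$ because $\alpha p\le s$. In the same way, $0<\rho(0)<v(0)<R_w$. If $t<0$, we thus have
\begin{equation*}
M\ge\frac{s\,v(0)+p\,h(w)R_w}{s+p\,h(w)}\ge v(0)>\rho(0)>\rho(t).
\end{equation*}
Also $M<R_w-t$, since the numerator of $M$ is less than $(\alpha p+p\,h(w))(R_w-t)$. So \eqref{eq:force} holds almost surely in both cases, and the attacker forces $w$. Consequently $Q(w)\ge\alpha p/s>p$. The user then chooses $t=\delta\ge0$, which determines $h$ and gives $Q(w)=\alpha p/s$.

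Now let $\delta>\delta^*$, and assume $Q(w)>p$. Then $t=\delta$, $h(w)=0$ and $h(\ell)=1-\alpha$. If an optimal pure strategy of the attacker had $a_0(\ell)<1$, then by \eqref{eq:switch} it would earn at least $\rho(\delta)$, and would still do so after setting $a_0(\ell)=0$. But for $a_0(\ell)=0$ his payoff is monotone in $a_0(w)$. It is negative at $a_0(w)=0$ and equals $v(\delta)<\rho(\delta)$ at $a_0(w)=1$. Hence $a_0(\ell)=1$ almost surely, and $z(\ell)=1\ge z(w)$ contradicts $Q(w)>p$.

Finally, assume $Q(w)<p$. Then $\rho(t)=-\delta$, $h(w)=1-\alpha$ and $h(\ell)=0$. We get $M=R_w+\alpha(r(w)-c/p)$ with $r(w)\ge R_0/p$, so that \eqref{eq:force} holds. The attacker forces $w$ and $Q(w)=1$, which is again a contradiction.
\end{proof}
\end{theorem}

In the first case $q(w)/q(\ell)=\alpha/(1-\alpha)$, so the bound of Theorem~\ref{thm:main} is attained for $\epsilon=0$. For large stakes, the critical deposit per unit of stake is
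\begin{equation*}
0\quad\text{for }\alpha\le\tfrac12,\qquad\qquad
\lim_{R_w\to\infty}\frac{\delta^*}{R_w}=\frac{\alpha(1-p)}{1-p+\alpha p}\quad\text{for }\alpha>\tfrac12.
\end{equation*}
It jumps by $(1-p)/(2-p)$ at one half. At $\alpha=1$, \eqref{eq:delta} becomes $R_0+\delta^*=(1-p)R_w-C_d$, where $C_d=c(1-p)/p$ is the extra cost of forcing $w$. This is precisely the liability that Theorem~15 of \cite{kraft} requires as $\epsilon\to0$.

The deposit cannot be pushed below zero either. Suppose that the publisher is guaranteed some part $\eta\in(0,R_0)$ of his reward, which amounts to $\delta=-\eta$. Then the bets may have no effect on the distribution at all:

\begin{proposition}
\label{prop:floor}
In the single-event setting with any $\alpha\in(0,1)$, let $\epsilon=0$, $\delta=-\eta$ and $\alpha_i\le(1-\alpha)\eta/R_0$ for all $i\ge1$. For all large $R_w$, there is a Nash equilibrium in which the attacker forces $w$ and the neutral miners publish every block.

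\begin{proof}
These strategies give $p<Q(w)<1$, so the book with $r(w)=\eta$ and $\av r=R_0$ is optimal. As $Z\ge1-\alpha$, a neutral miner has $V_i=\alpha_i(R_0-c)/Z<\eta=\min r$. His strategy is optimal by \eqref{eq:switch}. The attacker earns $R_wQ(w)$ plus a term independent of $R_w$, so \eqref{eq:force} holds for large $R_w$.
\end{proof}
\end{proposition}

Lastly, Theorem~\ref{thm:main} would be false if Kraft's odds were offered on all events. They make bets on rare events very expensive, and this allows an attacker to corner the book.

\begin{proposition}
\label{prop:corner}
Let $\alpha\in(0,1)$, $\epsilon>0$ and $\delta\ge0$. Replace $K$ by the convex cone generated by the bets that win $(1-P(D))/(P(D)+\epsilon)$ on an event $D\ne\emptyset$ and lose $1$ otherwise. Then there are equilibria on three outcomes in which an outcome with $P(w)<1/2$ has $Q(w)$ arbitrarily close to one.

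\begin{proof}
Each generating bet satisfies $\av f+\epsilon\max f=0$. Hence $\av f+\epsilon\max f\le0$ and $\av f\le0$ on the whole cone. Let $\Omega=\{w,\ell,y\}$ with $P(y)=\eta<\min(1,\epsilon\alpha)$ and $P(w)=P(\ell)$. The attacker bets on $\{w,\ell\}$ until both outcomes are exhausted. By \eqref{eq:switch}, it is then optimal for the neutral miners to publish only $y$. The attacker chooses $a_0(w)=1$, $a_0(\ell)=\eta/(\epsilon\alpha)$ and $a_0(y)=0$. So $z(w)=\alpha$, $z(\ell)=\eta/\epsilon$ and $z(y)=1-\alpha$, and $Q(w)\to1$ as $\eta\to0$.

A further bet $f$ must have $f(w),f(\ell)\le0$, and can be profitable only if $f(y)>0$. But then $P(w)f(w)+P(\ell)f(\ell)\le-\epsilon f(y)$, and so
\begin{equation*}
\av{zf}\le\frac\eta\epsilon\bigl(-\epsilon f(y)\bigr)+\eta(1-\alpha)f(y)\le0.
\end{equation*}
Thus (E2) holds as well.
\end{proof}
\end{proposition}

The attacker's wager is of order $1/\eta$ and is lost with a probability of order $\eta$. The expected cost of this attack therefore stays bounded as $\eta\to0$.

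\subsection{Miners who Bet}
\label{sub:open}

On a pseudonymous chain, nothing keeps a neutral miner from betting. If he holds the bets on an exhausted outcome, he may be glad to publish it, and Lemma~\ref{lem:miner} fails. We show next that this can affect only a bounded number of miners at any outcome that matters.

We consider pure strategies, and add a user $j=n+1$ with $\alpha_j=0$. Each participant $j\in\{0,\dots,n+1\}$ holds a bet $f_j\in K$, and $F=\sum_jf_j$. With $z_{-j}=z-\alpha_ja_j$ and $u_j=r+f_j$, the payoff of $j\ge1$ is
\begin{equation}
\label{eq:W}
W_j=V_j+\av{qf_j}=\frac{\alpha_j(\av{a_ju_j}-c)+\av{z_{-j}f_j}}Z.
\end{equation}
Here $u_j=R_0-\sum_{k\ne j}f_k$ does not depend on $f_j$, since a miner pays his own bet to himself. Note also that $\av{u_j}\ge R_0$. We fix arbitrary finite limits $M_1,\dots,M_n\ge0$ on the neutral miners' winnings, and set $M_{n+1}=\infty$. These limits only serve to prove existence, and do not enter our bound.

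\begin{definition}
A solvent profile of bets and pure strategies, with $Z>0$ and $f_j\le M_j$ for $j\ge1$, is an \emph{open equilibrium} if no $j\ge1$ can increase \eqref{eq:W} by changing $a_j$ and at the same time replacing $f_j$ by some $f\in K$ with
\begin{equation}
\label{eq:permitted}
f\le M_j\qquad\text{and}\qquad f\le f_j^++r+\delta.
\end{equation}
\end{definition}

In words, anyone may increase his winnings as far as the free capacity $r+\delta$ allows, and nobody can be made to keep a bet for the sake of other bets' solvency. This is the usual convention of voluntary trade at fixed prices \cite{dreze}.

\begin{proposition}
An open equilibrium exists for every pure strategy $a_0\ne0$ and every bet $f_0\in K$ of the attacker that is solvent by itself.

\begin{proof}
For the moment, give the user a finite limit $M_{n+1}$ as well. Consider the following auxiliary game. For each neutral miner, one player chooses $a_i$ to maximise $W_i$. For each $j\ge1$, one player maximises $\av{z_{-j}f_j}-\av{\mu f_j^+}$ over all $f_j\in K$ with $f_j\le M_j$ and $\av{f_j^-}\le(1+\epsilon)M_j$. A last player chooses $\mu\colon\Omega\to[0,2]$ to maximise $-\av{\mu(r+\delta)}$. As $a_0\ne0$, the payoffs are continuous. Each is concave or linear-fractional in the player's own strategy, so there is a pure Nash equilibrium.

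If $r(x)<-\delta$ there, then $\mu(x)=2>z_{-j}(x)$ and so $f_j(x)\le0$ for all $j\ge1$. This contradicts the solvency of $f_0$. Thus the book is solvent, and $\mu$ vanishes on all outcomes that are not exhausted. Solvency gives $f_{n+1}\le R_0+\delta+\sum_{j\le n}f_j^-$. The right-hand side is bounded independently of $M_{n+1}$, and we choose $M_{n+1}$ larger than this bound.

Let $f\in K$ satisfy \eqref{eq:permitted}. Then $\av{\mu f^+}\le\av{\mu f_j^+}$, and comparing $f_j$ with the tightened version of $f$ shows $\av{z_{-j}f}\le\av{z_{-j}f_j}$. The user's limit is slack, so by convexity this remains true when the limit is removed. By \eqref{eq:W}, a joint deviation is therefore no better than changing $a_j$ alone, which does not pay.
\end{proof}
\end{proposition}

\begin{theorem}
\label{thm:open}
Let $\epsilon>0$ and $\delta>0$, and assume that the attacker's bet satisfies $f_0\ge-B$ for some $B\ge0$. Set
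\begin{equation*}
\gamma=\max_{1\le i\le n}\alpha_i,\qquad
k=\max\left(1+\frac1\epsilon,\;\frac{R_0+\delta+B}{\min(R_0,\delta)}\right).
\end{equation*}
If $\alpha+k\gamma\le1/2$, then every open equilibrium satisfies $\max q\le(1+\epsilon)\min q$, and hence \eqref{eq:fair}.

\begin{proof}
We first bound the payoffs. A neutral miner could drop his bet and publish everything, so $W_i>0$. Likewise $W_{n+1}\ge0$. Before hashing costs, the incomes of all participants from rewards and bets add up to $R_0$, and that of the attacker is at least $-\delta-B$. Hence
\begin{equation*}
\sum_{i=1}^nW_i\le G:=R_0+\delta+B.
\end{equation*}

Next, we find an outcome that most miners publish. Let $L=\sum_jf_j^-$ and $C=\sum_jf_j^+$, summed over all participants. Since $(1+\epsilon)\av C\le\av L$, there is an $x^*$ with $(1+\epsilon)C(x^*)\le L(x^*)$. For this outcome,
\begin{equation*}
r(x^*)\ge R_0+\frac\epsilon{1+\epsilon}L(x^*)\ge\frac{G+L(x^*)}k.
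\end{equation*}
If a neutral miner has $a_i(x^*)<1$, then $u_i(x^*)\le W_i$ by \eqref{eq:switch}, and so $r(x^*)\le W_i+f_i^-(x^*)$. These right-hand sides are positive and add up to at most $G+L(x^*)$. Thus there are at most $k$ such miners, and $z(x^*)\ge1-\alpha-k\gamma\ge1/2$.

The user's optimality implies (E2), and $x^*$ is not exhausted. Let $y$ be a minimum of $z$ and $m=z(y)$. As $q=z/Z$, Lemma~\ref{lem:user} yields
\begin{equation*}
(1+\epsilon)m\ge\frac12,\qquad\text{and hence}\qquad
\gamma\le\frac1{2k}\le\frac\epsilon{2(1+\epsilon)}\le\epsilon m.
\end{equation*}

Now assume that $z(x)>(1+\epsilon)m$ for some $x$. By Lemma~\ref{lem:user}, $x$ is exhausted. For each $j\ge1$,
\begin{equation*}
z_{-j}(x)\ge z(x)-\gamma>m\ge z_{-j}(y).
\end{equation*}
If $f_j(x)<0$, then $j$ could add a small positive multiple of $\one_x/P(x)-\one_y/P(y)$ to his bet. This leaves $\av{f_j}$ unchanged and does not increase $f_j^+$, so the new bet is in $K$ and satisfies \eqref{eq:permitted}. It would strictly increase \eqref{eq:W}. Therefore $f_j(x)\ge0$ for all $j\ge1$, and these numbers add up to $R_0+\delta-f_0(x)\le G$.

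A neutral miner with $a_i(x)>0$ has $f_i(x)-\delta=u_i(x)\ge W_i>0$. So there are at most $G/\delta\le k$ such miners. It follows that $z(x)\le\alpha+k\gamma\le1/2\le(1+\epsilon)m$, a contradiction.
\end{proof}
\end{theorem}

The attacker's stake again plays no role. His bets do matter now, since losing bets are a way of paying miners. For $\delta=R_0$ and $B\le(1/\epsilon-1)R_0$, the condition reads $\alpha+(1+1/\epsilon)\gamma\le1/2$.

\subsection{Secret Stakes}
\label{sub:secret}

The distribution $Q$ averages over what the public does not know, and for a single block this cannot be avoided. Take a fair coin and an attacker who secretly forces either $w$ or $\ell$. For any combined strategy $h$ of the other miners, the probabilities of $w$ in the two cases differ by $\alpha/(\alpha+h(w)+h(\ell))\ge\alpha/(2-\alpha)$. So at least one of the two types has an advantage of $\alpha/(2(2-\alpha))$, as he would without bets.

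Without bets, he keeps this advantage in every block. With bets, using a secret reveals it. Let $X_1,\dots,X_T$ be successive outcomes, and let $\mathcal H_t$ be the public information when the book for block $t$ closes. It increases with $t$ and contains that book and all earlier outcomes. We say that play is \emph{in equilibrium at every block} if, conditional on $\mathcal H_t$, block $t$ is played as in Definition~\ref{def:eq}. The attacker's mixed strategy is here the conditional law of his choice $a_0$. Proposition~\ref{prop:exist} constructs such play, one block after another, whenever $a_0$ depends only on a secret and on earlier blocks. The next argument is in the spirit of the entropy bounds for reputation games \cite{gossner}.

\begin{theorem}
\label{thm:secret}
Let $\alpha\le1/2$ and $\delta\ge0$, and let play be in equilibrium at every block. Suppose that the attacker's secret $\theta$ has the value $\theta_0$ with prior probability $\pi>0$. Then for all $\mathcal H_t$-measurable stakes $g_t\colon\Omega\to[0,1]$,
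\begin{equation*}
E\left(\left.\sum_{t=1}^T\bigl(g_t(X_t)-\av{g_t}\bigr)\,\right|\,\theta=\theta_0\right)
\le\frac{\epsilon T}4+\sqrt{\frac T2\ln\frac1\pi}.
\end{equation*}

\begin{proof}
Let $e_t=E(g_t(X_t)\mid\mathcal H_t)$. Integrating \eqref{eq:fair} over the level sets of $g_t$ gives $e_t\le\av{g_t}+\epsilon/4$. Let $S=\sum_t(g_t(X_t)-e_t)$. By Hoeffding's lemma \cite{hoeffding}, a centred variable $Y$ with values in an interval of length one satisfies $E(e^{\lambda Y})\le e^{\lambda^2/8}$. Applying this conditionally to each term of $S$ yields $E(e^{\lambda S})\le e^{\lambda^2T/8}$. For $\lambda>0$, Jensen's inequality now gives
\begin{equation*}
\lambda E(S\mid\theta=\theta_0)\le\ln E(e^{\lambda S}\mid\theta=\theta_0)\le\ln\frac1\pi+\frac{\lambda^2T}8.
\end{equation*}
Dividing by $\lambda$ and taking the infimum over $\lambda$ completes the proof.
\end{proof}
\end{theorem}

For $\epsilon=0$, a fixed secret is thus worth $O(\sqrt T)$ instead of a constant per block. The bound gives no such improvement against an attacker who draws a new secret aim for every block.

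\section{Conclusion}

Bets against a single miner work by deterring him, and must be comparable to his stake. Bets against many miners can work by making the disinterested ones compensate for the attack. We have shown that the block reward is enough for this as long as they hold half of the hash power. For a single event and no house edge, we have also found the exact deposit that is needed when they do not.

Two questions seem most important for further work. The first concerns how an equilibrium is reached. A user who foresees the miners' reaction might stop betting just before they begin to discard blocks, and we make no claim about subgame-perfect equilibria of such a sequential game. The second concerns forks. Discarded blocks slow down the chain, by at most the factor in Theorem~\ref{thm:main}, and an attacker who may keep blocks for later use could try to exploit this. It remains open how much hash power the neutral miners need against such an attacker.

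\end{document}
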